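\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hx}{\hat{x}}
\newcommand{\vj}{\vec{j}}
\newcommand{\eps}{\epsilon}
\newcommand{\n}[1]{\Vert #1\Vert}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\wn}[1]{\vert\!\vert\!\vert #1\vert\!\vert\!\vert}
\newcommand{\wdot}[1]{\langle\!\langle #1\rangle\!\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{rem}{Remark}
\newtheorem{asmp}{Assumption}
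\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{More Nodes, Same Quality -- The Exact First-Order Price of Asynchrony in ARock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ARock, the asynchronous block fixed-point algorithm, on an $r$-Lipschitz operator with $r<1$ and $m$ blocks. Hannah and Yin showed that it asymptotically matches the iteration complexity of its synchronous counterpart under unbounded IID delays whose moments are $\cO(m^q)$ with $q<1/2$. For delays bounded by $\tau$, Feyzmahdavian and Johansson later bounded the slowdown by $1+\cO(\sqrt{\tau/m}+\tau/m)$. These results leave the true size of the slowdown open.

We prove that the worst-case slowdown is linear in the mean delay $\mu$, and we find its coefficient. If the blocks have the same mean delay, and the delays have exponential tails at scale $\mu$, then the slowdown with the best constant step size is
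\[
1+(1+r^2)\,\mu/m+\cO\big((\mu/m)^{3/2}\big).
\]
Reads may be inconsistent, and delays may be unbounded and correlated in time. In particular, the formula holds with $\mu=p-1$ for a parameter server with $p$ nodes and exponential network delays. For IID delays and fixed $r$, we also give a necessary and sufficient condition for the slowdown to tend to $1$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A node in an asynchronous algorithm never waits for the other nodes. The system therefore completes more updates in a given time, but each update is computed from old data. To decide whether this is a good trade, one has to know how many extra iterations the old data costs.

Hannah and Yin \cite{HY17} studied this question for ARock \cite{PXYY16}. Their main theorem says that the relative cost vanishes as the number of blocks $m$ grows, provided that two moments of the delay are $\cO(m^q)$ with $q<1/2$. In their words, the iterations then have the ``same quality'' as synchronous ones. In this paper we compute the cost to first order, and we determine exactly when it vanishes.

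\subsection{Main argument}\label{ssec:argument}
The argument has three steps.
\begin{enumerate}
\item We show that the relative cost of asynchrony is $(1+r^2)\mu/m$ to first order, where $\mu$ is the mean delay and $r$ is the contraction factor. No constant step size does better. For delays of size about $\tau\le m$, the bound of \cite{HY17} has order $\tau/\sqrt m$. The best later bound for ARock that we know of \cite{FJ23} has order $\sqrt{\tau/m}$ and requires bounded delays.
\item We characterize the IID delay distributions for which the cost vanishes as $m\to\infty$.
\item We remove the requirement that the delays be IID. This matters because the timing model that \cite{HY17} uses to count iterations per second does not produce IID delays. With our result, the count of iterations and the bound on their quality hold for one and the same system, with up to $o(m)$ nodes.
\end{enumerate}
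The rest of this section fixes the setting. Earlier work is discussed in Section~\ref{ssec:related}.

\subsection{Fixed-point problems and the ARock algorithm}
Let $\HH=\HH_1\times\dots\times\HH_m$ be a product of $m\ge2$ nonzero real Hilbert spaces, and let $U_i$ be the orthogonal projection onto the $i$th block. Let $T:\HH\to\HH$ be $r$-Lipschitz with $0<r<1$, and let $x^*$ be its fixed point. We write
\[
S=I-T,\qquad a=1-r^2 .
\]
Note that $S$ is $2$-Lipschitz. Gradient and proximal gradient steps for smooth strongly convex objectives are standard examples of $T$. Superscripts count iterations, and subscripts on vectors denote blocks.

\begin{defn}[ARock \cite{PXYY16}]
Given a starting point $x^0\in\HH$ and a step size $\eta>0$, ARock is the iteration
\begin{equation}\label{eq:arock}
x^{k+1}=x^k-\eta\,U_{i(k)}S\hx^k,
\end{equation}
where $i(k)$ is the \textbf{block index} and $\hx^k$ is the \textbf{delayed iterate}.
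\end{defn}

\subsection{Setup}
\subsubsection{Delayed iterates}
We use the notation of \cite{HY17}. The delay vector $\vj(k)=(j(k,1),\dots,j(k,m))$ has nonnegative integer entries, and
\[
\hx^k=x^{k-\vj(k)}=\big(x_1^{k-j(k,1)},\dots,x_m^{k-j(k,m)}\big),\qquad x^k=x^0\text{ for }k<0 .
\]
The entries may differ from one another, so reads may be inconsistent. We say that read $l+s$ \textbf{misses} step $l$ in block $i$ if $j(l+s,i)\ge s$.

\subsubsection{Block sequence}
The following assumption is in force throughout.
\begin{asmp}[IID block sequence]\label{asmp:blocks}
The indices $i(0),i(1),\dots$ are IID and uniform on $\{1,\dots,m\}$. The sequence of indices is independent of the sequence of delay vectors.\footnote{In \cite{HY17} the independence of blocks and delays is formulated one step at a time, through filtrations. We take it in the joint sense, as in \cite{WLMJ23,CM26}, and our proof uses this form.}
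\end{asmp}

\subsection{Weighted errors}\label{ssec:weighted}
The analysis of \cite{HY17} builds a Lyapunov function that contracts at every step. We work instead with weighted sums over the whole run. Given a target rate $1-\alpha/m$ with $0<\alpha\le a$, and a horizon $K\ge1$, set
\begin{equation}\label{eq:weighted}
\lambda=\Big(1-\frac\alpha m\Big)^{-1},\qquad
\wdot{v,v'}=\frac1m\sum_{k=0}^{K-1}\lambda^k\,\EE\dotp{v^k,v'^k},\qquad
\wn{v}^2=\wdot{v,v}
\end{equation}
for random sequences $v,v'$ in $\HH$. In this inner product the effect of the delays can be computed up to a small two-sided error. One calculation then gives both our upper and our lower bound.

\subsection{Structure of the paper}
Section~\ref{sec:results} states the results and compares them with earlier work. The central one is Theorem~\ref{thm:main}. Its upper bound is proven in a more general form in Section~\ref{sec:upper}. Section~\ref{sec:lower} proves the lower bound and the exact condition of Theorem~\ref{thm:iff}. The corollaries are proven in Appendix~\ref{sec:aux}.

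\section{New results}\label{sec:results}
We first describe a concrete system and the synchronous benchmark. We then go through the three steps of Section~\ref{ssec:argument}.

\subsection{Implementation setup}\label{ssec:implementation}
Our running example is the parameter server with the homogeneous timing model of \cite[Section~2.2]{HY17}. There are $p\ge2$ nodes, and each starts with $x^0$. A \textbf{job} consists of receiving the iterate, computing the update for a uniformly random block, and returning it. The server applies the update on arrival and immediately sends the new iterate to the same node.

Computing takes a fixed time $c\ge0$. Each of the two transmissions takes an exponential time with mean $\nu>0$. All transmission times and block choices are independent. The resulting delays are unbounded and correlated, and Assumption~\ref{asmp:blocks} holds.

\subsection{Iteration complexity for synchronous block KM}
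Without delays, \eqref{eq:arock} is the block Krasnosel'ski\u{\i}--Mann (KM) iteration. By \cite[Section~2.3]{HY17}, its best worst-case rate for $\EE\n{x^k-x^*}^2$ is $\rho=1-a/m$, attained at $\eta=1$.

An \textbf{epoch} is $m$ block updates. Let $I(\eps)$ be the number of epochs needed to reduce the expected squared error by the factor $\eps$; we ignore rounding to a whole iteration. It is shown in the same place that $p\le m$ synchronized nodes need
\begin{equation}\label{eq:sync}
I(\eps)=\big(1/a-\cO(p/m)\big)\ln(1/\eps)
\end{equation}
epochs in the worst case. We measure ARock against this benchmark.

\begin{defn}[Slowdown]
Fix $m$, $r$ and the law of the delays. A number $\Pi\ge1$ is \textbf{attainable} if there is a step size $\eta>0$ such that
\[
\EE\n{x^k-x^*}^2=\cO\Big(\Big(1-\frac{a}{\Pi m}\Big)^k\Big)\quad\text{as }k\to\infty
\]
for every $r$-Lipschitz $T$ and every $x^0$. The \textbf{slowdown} $\Pi^*\in[1,\infty]$ is the infimum of the attainable numbers.
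\end{defn}

Thus ``same quality'' means that $\Pi^*\to1$.

\subsection{Iteration complexity for ARock}
\subsubsection{Stochastic delays}
\begin{asmp}[IID delays]\label{asmp:iid}
The vectors $\vj(0),\vj(1),\dots$ are IID. The joint law of the entries of each vector is arbitrary.
\end{asmp}

Under this assumption we set
\begin{equation}\label{eq:iidparams}
\mu=\max_i\EE\,j(k,i),\qquad \mu_-=\min_i\EE\,j(k,i),\qquad P_s=\max_i\PP[j(k,i)\ge s].
\end{equation}
All of our remainders are controlled by one moment, which is nondecreasing in $\alpha$:
\begin{equation}\label{eq:omega}
\omega(\alpha)=\frac1m\sum_{s=1}^\infty P_s^{1/2}\Big(1-\frac\alpha m\Big)^{-s/2}\min\big\{1,\sqrt{s/m}\big\}.
\end{equation}

\begin{thm}[The price of stochastic delays]\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{asmp:blocks} and~\ref{asmp:iid} hold, let $\omega=\omega(a)$ be finite, and set
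\[
\eta=\Big(1+\frac{2\mu}m+C\omega\Big)^{-1},\qquad
\Pi=1+\underbrace{(1+r^2)\frac\mu m}_{\text{First-order penalty}}+\underbrace{\frac{1-r^2}2\cdot\frac{\mu-\mu_-}m}_{\text{Unequal means}}+\;C\omega .
\]
Then for every $r$-Lipschitz $T$, every $x^0$ and every $k$,
\[
\EE\n{x^k-x^*}^2\le\min\{2,1+8\omega\}\Big(1-\frac{1-r^2}{\Pi m}\Big)^k\n{x^0-x^*}^2,
\qquad\text{so}\qquad I(\eps)\le\frac{\Pi}{1-r^2}\ln(2/\eps).
\]
Conversely, $\Pi^*\ge1+(1+r^2)\mu/m-C\omega$.
\end{thm}

The two labeled terms add up to at most $2\mu/m$. The theorem is not asymptotic, and it is uniform in $r$.

\begin{rem}[Comparison with the theorem of Hannah and Yin]
The moments in \cite{HY17} are $M_1=\sum_s\bar P_s\rho^{-s/2}$ and $M_2=\sum_s\bar P_s^{1/2}\rho^{-s/2}$, where $\bar P_s=\PP[\max_ij(k,i)\ge s]\ge P_s$. Their penalty has order $M_2/\sqrt m$. Since $\mu\le M_2$ and $\omega\le M_2/m$, ours is $\cO(M_2/m)$. For $M_2=\cO(m^q)$, the penalty falls from $\cO(m^{q-1/2})$ to $\cO(m^{q-1})$, and the admissible range grows from $q<1/2$ to $q<1$.
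\end{rem}

\begin{rem}[Sharpness]
Suppose that $1\le\mu_-=\mu=o(m)$ and $P_s\le Be^{-s/\tau}$, with $B=\cO(1)$ and $\tau=\cO(\mu)$. Constant, uniform, geometric and Poisson delays are examples. Then $\omega=\cO((\mu/m)^{3/2})$ (see Appendix~\ref{ssec:exp}), and the two bounds meet:
\[
\Pi^*=1+(1+r^2)\frac\mu m+\cO\big((\mu/m)^{3/2}\big).
\]
The lower bound uses only $T=\pm rI$. These are gradient steps for strongly convex quadratics, so the coefficient is also sharp for block gradient descent.
\end{rem}

\subsubsection{The exact condition for same quality}
Now fix $r$ and let $m\to\infty$. The law of the delays may depend on $m$ in any way.

\begin{thm}[Same quality]\label{thm:iff}
Fix $0<r<1$, and let Assumptions~\ref{asmp:blocks} and~\ref{asmp:iid} hold for each $m$. Then $\Pi^*\to1$ as $m\to\infty$ if and only if
\begin{equation}\label{eq:iff}
\max_i\EE\exp\big(\beta\,j(k,i)/m\big)\to1\qquad\text{for every }0<\beta<1-r^2 .
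\end{equation}
\end{thm}

So the answer depends only on the marginal laws of the delays. In particular, it does not depend on whether the reads are consistent. The exponential moment is needed because $\Pi^*$ describes the limit $\eps\to0$. At a fixed accuracy, even the mean delay may be infinite.

\begin{cor}[Heavy tails]\label{cor:heavy}
Fix $r,\eps\in(0,1)$, and let Assumptions~\ref{asmp:blocks} and~\ref{asmp:iid} hold for each $m$. Suppose that $\max_i\PP[j(k,i)\ge hm]\to0$ for every $h>0$. Then there are step sizes $\eta\to1$ for which $I(\eps)\le(1+o(1))\,a^{-1}\ln(1/\eps)$, uniformly in $T$ and $x^0$.
\end{cor}

\subsubsection{Correlated and deterministic delays}
The two halves of Theorem~\ref{thm:main} are special cases of Theorems~\ref{thm:upper} and~\ref{thm:lower}, which do not require IID delays. We record two consequences. The implied constants are absolute.

\begin{cor}[Parameter server]\label{cor:server}
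For the system of Section~\ref{ssec:implementation}, and for all $p,m,r,c,\nu$,
\[
\Pi^*=1+(1+r^2)\frac{p-1}m+\cO\big(\min\{p/m,(p/m)^{3/2}\}\big).
\]
\end{cor}

\begin{cor}[Bounded delays]\label{cor:bounded}
Let Assumption~\ref{asmp:blocks} hold, and let the delays be any deterministic or random sequence with $j(k,i)\le\tau$. Then
\[
\Pi^*\le1+2\tau/m+\cO\big(\min\{\tau/m,(\tau/m)^{3/2}\}\big).
\]
\end{cor}

\subsubsection{Completing the main argument}
For the timing model of Section~\ref{ssec:implementation}, it is shown in \cite[Section~2.2]{HY17} that a synchronous epoch takes expected time at least $(m/p)(c+\nu\ln p)$. An asynchronous epoch takes $(m/p)(c+2\nu)$ in the long run. Combine this with \eqref{eq:sync} and Corollary~\ref{cor:server}. Whenever $p=o(m)$, the worst-case time to reach high accuracy is smaller for ARock by a factor of at least $(1-o(1))(c+\nu\ln p)/(c+2\nu)$.

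\subsection{Related work}\label{ssec:related}
ARock was introduced in \cite{PXYY16} for bounded delays, and its convergence under unbounded delays was proven in \cite{HY16}. Unbounded random delays for block proximal gradient methods were studied in \cite{PXYY19}, with near-linear speedup for $o(\sqrt m)$ nodes in the smooth case.

Besides \cite{HY17}, the closest work is that of Feyzmahdavian and Johansson \cite{FJ23}. They raised the tolerable bounded delay of ARock from order $\sqrt m$ to $o(m)$, so that threshold is due to them. In our notation their rate gives $\Pi^*\le1+6(\sqrt{\tau/m}+\tau/m)$; see also \cite[Remark~2]{WLMJ23}. They need only that $T$ contracts toward $x^*$, whereas we use the Lipschitz hypothesis of \cite{HY17}. Under that hypothesis we remove the square root, replace the maximum delay by the mean, and prove a matching lower bound. Recently, Carson and Ma \cite{CM26} analyzed asynchronous randomized Gauss--Seidel for positive definite linear systems with bounded delays. Their bound also contains a square-root term in the delay.

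Wu, Liu, Magn\'usson and Johansson \cite{WLMJ23} proposed a different algorithm, DEGAS, which overwrites a block instead of incrementing it. For consistent reads and delays bounded by $\tau$, they prove a slowdown of at most $1+\tau/m$, with a refinement for bounded IID delays. Our results show that the penalty of ARock has the same order, even with inconsistent reads. They also show that for constant delays its coefficient really is larger.

Several of our tools have precedents. Splitting the missed updates into a drift and a martingale is a standard step, which appears for example in \cite{CM26}. That paper also counts the later reads that miss a given update. The link between the average delay and the number of nodes is known from asynchronous SGD \cite{KSJ22,MBEW22,FJ23}. Comparing a run with one in which a single random choice is removed is the leave-one-out idea of algorithmic stability \cite{BE02}. A version of it is used for asynchronous coordinate descent in \cite{CCT21}. Our new ingredient is the two-sided formula for the cross term in Proposition~\ref{prop:cross}.

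\subsection{Scope}
Like \cite{HY17}, we assume that the delays do not depend on the blocks chosen. See \cite{SHY17,CCT21} for coordinate descent without this assumption. We treat only constant step sizes, so we do not cover the delay-adaptive theorem of \cite[Section~4]{HY17}. The constant $C$ produced by our proof is large, and we have not tried to reduce it.

\section{Analysis of ARock under Stochastic Delays}\label{sec:upper}
We now state the upper bound in full. Let $\cD^l$ be the sigma algebra generated by $\vj(0),\dots,\vj(l)$, and let
\[
\pi_s(l,i)=\PP\big[j(l+s,i)\ge s\,\big|\,\cD^l\big],\qquad s\ge1 .
\]
Then $\sum_s\pi_s(l,i)$ is the expected number of later reads that miss step $l$ in block $i$. It takes over the role of the mean delay.

\begin{asmp}[Correlated delays]\label{asmp:general}
There are numbers $1\ge P_1\ge P_2\ge\dots\ge0$ and $0\le\mu_-\le\mu\le\sum_sP_s<\infty$ such that, almost surely, for all $l\ge0$, all $i$ and all $s\ge1$,
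\[
\mu_-\le\sum_{t\ge1}\pi_t(l,i)\le\mu,\qquad\sum_{t\ge s}\pi_t(l,i)\le\sum_{t\ge s}P_t .
\]
\end{asmp}

We define $\omega(\alpha)$ by \eqref{eq:omega}, and write $\delta=\mu/m$ and $\delta_-=\mu_-/m$.

\begin{thm}[Linear convergence]\label{thm:upper}
There is an absolute constant $C\ge32$ with the following property. Let Assumptions~\ref{asmp:blocks} and~\ref{asmp:general} hold. Let $\Pi\ge1$, $\alpha=a/\Pi$ and $\omega=\omega(\alpha)$, and suppose that
\begin{equation}\label{eq:Picond}
\Pi\ge1+(1+r^2)\delta+\tfrac a2(\delta-\delta_-)+C\omega .
\end{equation}
Then ARock with step size $\eta=\big(\Pi+\frac a2(\delta+\delta_-)\big)^{-1}$ satisfies
\[
\EE\n{x^k-x^*}^2\le(1+8\alpha\omega)\Big(1-\frac\alpha m\Big)^k\n{x^0-x^*}^2\qquad\text{for all }k,
\]
and $\alpha\omega\le1/32$.
\end{thm}

For IID delays, $\pi_s(l,i)=\PP[j(k,i)\ge s]$. So under the hypotheses of Theorem~\ref{thm:main}, Assumption~\ref{asmp:general} holds with the values \eqref{eq:iidparams}. Since $\omega(\alpha)\le\omega(a)$, the upper bound of Theorem~\ref{thm:main} follows from Theorem~\ref{thm:upper}.

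\subsection{Preliminary results}
Let Assumptions~\ref{asmp:blocks} and~\ref{asmp:general} hold. Fix any $\Pi\ge1$ and a horizon $K$, put $\alpha=a/\Pi$, and suppose that $\omega=\omega(\alpha)$ is finite. We use the notation \eqref{eq:weighted}. The symbol $\lesssim$ hides an absolute constant. Since $\alpha/m\le1/2$,
\begin{equation}\label{eq:lambda}
e^{\alpha/m}\le\lambda\le4^{\alpha/m},\qquad\text{so }\lambda^s\le4\text{ for }s\le m .
\end{equation}
Translate so that $x^*=0$, and set
\[
u_k=\EE\n{x^k}^2,\qquad g^k=S\hx^k,\qquad e^k=\hx^k-x^k,\qquad
\Delta^k=\eta U_{i(k)}g^k,\qquad \zeta^k=\Delta^k-\frac\eta mg^k .
\]
For each $k$ these random vectors are bounded. Let $Q^k_s$ be the projection onto the blocks $i$ with $j(k,i)\ge s$. Telescoping in each block gives
\begin{equation}\label{eq:split}
e^k=\sum_{s=1}^kQ^k_s\Delta^{k-s}
=\underbrace{\frac\eta m\sum_{s=1}^kQ^k_sg^{k-s}}_{\text{drift }d^k}+\underbrace{\sum_{s=1}^kQ^k_s\zeta^{k-s}}_{\text{noise }n^k}.
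\end{equation}
Given all the delays, $(\zeta^l)$ is a martingale difference sequence. So the terms of $n^k$ are orthogonal in $L^2$. Moreover, if $Q$ projects onto a set of blocks determined by the delays, then
\begin{equation}\label{eq:variance}
\EE\n{Q\zeta^l}^2\le\EE\n{Q\Delta^l}^2=\frac{\eta^2}m\EE\n{Qg^l}^2 .
\end{equation}

We first collect some facts about $\omega$. Let $\gamma_s=\lambda^{s/2}P_s^{1/2}$ and $\sigma=\frac1m\sum_s\gamma_s$.

\begin{lem}[Moments]\label{lem:moments}
We have $\delta\le\sigma$ and $\sigma\min\{1,\sqrt\sigma\}\le4\omega$. If $\alpha\omega\le1$, then also:
\begin{enumerate}
\item[(i)] $\gamma_s\le16$ for all $s$, and $\gamma_s\le6\omega$ for $s>m$;
\item[(ii)] $\frac1m\sum_s(\lambda^s-1)P_s\le16\omega$ and $\frac1{m^2}\sum_ssP_s\le2\omega/\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $P_s\le\gamma_s$, we have $\delta\le\sigma$. For $0<h\le1$, splitting the sum at $s=hm$ gives $\sigma\le2h+\omega/\sqrt h$. If $\sigma>0$, the choice $h=\min\{1,\sigma\}/4$ gives the second claim.

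(i) Let $b=\lceil m/\alpha\rceil$, so that $\lambda^b\le16$. This gives $\gamma_s\le16$ for $s\le2b$. If $s>2b$, the $b$ indices $t\in(s-b,s]$ exceed $m$ and satisfy $\gamma_t\ge\gamma_s/4$. Hence $\omega\ge\gamma_s/(4\alpha)$, and so $\gamma_s\le4$. Similarly, if $s>m$, the indices $t\in(s-\lceil m/2\rceil,s]$ exceed $m/2$ and satisfy $\gamma_t\ge\gamma_s/2$. Hence $\omega\ge\gamma_s/(4\sqrt2)$.

(ii) For $s\le m$ we have $\lambda^s-1\le3s/m$. For $s>m$ we have $\lambda^sP_s\le16\gamma_s$ by (i). This proves the first bound. The second follows from $\alpha s/m\le2\lambda^{s/2}\min\{1,\sqrt{s/m}\}$, which is clear for $s\le m$ and follows from \eqref{eq:lambda} for $s>m$.
\end{proof}

Next we measure how much of $g$ is missed at lag $s$. Define $A_s\ge0$ and block diagonal operators $W^l$ by
\[
A_s^2=\frac1m\sum_{l=0}^{K-1-s}\lambda^l\,\EE\n{Q^{l+s}_sg^l}^2,\qquad
W^l=\sum_{i=1}^mW^l_iU_i,\qquad W^l_i=\frac1m\sum_{s=1}^{K-1-l}\lambda^s\pi_s(l,i).
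\]
The vectors $x^l$ and $g^l$ are determined by $\cD^l$ and $i(0),\dots,i(l-1)$. By Assumption~\ref{asmp:blocks},
\begin{equation}\label{eq:condQ}
\EE\big[Q^{l+s}_s\,\big|\,\cD^l,i(0),\dots,i(l-1)\big]=\sum_i\pi_s(l,i)U_i .
\end{equation}

\begin{lem}[Monotone weights]\label{lem:weights}
For every nondecreasing sequence $c_s\ge0$,
\[
\sum_sc_sA_s^2\le\wn g^2\sum_sc_sP_s,\qquad\sum_sc_sA_s\le\wn g\sum_sc_sP_s^{1/2}.
\]
If $\alpha\omega\le1$, then for $0\le l<K$,
\begin{equation}\label{eq:Wbounds}
\delta_--\chi_l\le W^l_i\le\delta+16\omega,\qquad\text{where }\chi_l=\frac1m\sum_{s\ge K-l}P_s .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:condQ} and Assumption~\ref{asmp:general}, $\sum_{t\ge s}A_t^2\le\wn g^2\sum_{t\ge s}P_t$. Multiply by $c_s-c_{s-1}$, with $c_0=0$, and sum over $s$. This gives the first inequality. It also shows that $A_s=0$ when $P_s=0$. On the initial segment where $P_s>0$, Cauchy--Schwarz gives
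\[
\Big(\sum_sc_sA_s\Big)^2\le\Big(\sum_sc_sP_s^{1/2}\Big)\Big(\sum_sc_sP_s^{-1/2}A_s^2\Big).
\]
The weights $c_sP_s^{-1/2}$ are nondecreasing, so the first inequality implies the second.

The same summation gives $\sum_s(\lambda^s-1)\pi_s(l,i)\le\sum_s(\lambda^s-1)P_s$. With Lemma~\ref{lem:moments}(ii), this proves the upper bound in \eqref{eq:Wbounds}. The lower bound follows from $\lambda\ge1$ and Assumption~\ref{asmp:general}.
\end{proof}

Our goal is to bound $Z=\lambda^{-1}(\lambda^Ku_K-u_0)$. We start from two exact formulas.

\begin{lem}[Two identities]\label{lem:identities}
For every $\eta>0$,
\begin{align}
Z&=\alpha\wn x^2-\eta\wdot{g,2x-\eta g},\label{eq:energy}\\
\wn\hx^2&=\wn x^2+\eta\wdot{Wg,2x-\eta g}.\label{eq:hatnorm}
\end{align}
\end{lem}

\begin{proof}
Let $Q$ be as in \eqref{eq:variance}. Averaging over $i(l)$ gives
\begin{equation}\label{eq:onestep}
\EE\n{Qx^l}^2-\EE\n{Qx^{l+1}}^2=\frac\eta m\EE\dotp{Qg^l,2x^l-\eta g^l}.
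\end{equation}
Take $Q=I$, multiply by $\lambda^l$, and sum over $l<K$. Since $\lambda^l-\lambda^{l-1}=\lambda^l\alpha/m$, we obtain \eqref{eq:energy}. Next, telescoping in each block gives
\[
\n{\hx^k}^2=\n{x^k}^2+\sum_{s=1}^k\big(\n{Q^k_sx^{k-s}}^2-\n{Q^k_sx^{k-s+1}}^2\big).
\]
Apply \eqref{eq:onestep} and \eqref{eq:condQ} with $l=k-s$, multiply by $\lambda^k/m$, and sum over $k<K$. This gives \eqref{eq:hatnorm}.
\end{proof}

\subsection{The cross term}
\begin{rem}[Strategy]
The contraction property controls $\dotp{\hx^k,g^k}$, while \eqref{eq:energy} contains $\dotp{x^k,g^k}$. The difference is the cross term $\wdot{e,g}$. For delays of size $\tau\ll m$, the drift in \eqref{eq:split} has relative size $\tau/m$, and the noise has relative size $\sqrt{\tau/m}$. So Cauchy--Schwarz gives a square-root penalty.

However, the noise consists of updates that the read has missed. Such an update can affect $g^k$ only indirectly, through other updates that saw it. Lemma~\ref{lem:delete} shows that this effect is small, so the noise is nearly orthogonal to $g$. Lemma~\ref{lem:slow} shows that $g$ varies slowly, which lets us evaluate the contribution of the drift.
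\end{rem}

In this subsection we assume that $0<\eta\le3$ and $\alpha\omega\le1$. Step sizes above $1$ are needed for the lower bound.

\begin{lem}[Deleting one update]\label{lem:delete}
Let $l\ge0$, $1\le s\le m$, $k=l+s$ and $Q=Q^k_s$. Then
\[
\big|\EE\dotp{Q\zeta^l,g^k}\big|\lesssim\frac\eta m\sqrt{\frac sm}\,\big(\EE\n{Qg^l}^2\big)^{1/2}\big(\EE\n{g^l}^2\big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\tilde x$ be the run with the same delays and indices in which step $l$ is skipped. That is, $\tilde x^t=x^t$ for $t\le l$, $\tilde x^{l+1}=x^l$, and for $t>l$,
\[
\tilde x^{t+1}=\tilde x^t-\eta U_{i(t)}\tilde g^t,\qquad\tilde g^t=S\tilde x^{t-\vj(t)}.
\]
Put $h^t=g^t-\tilde g^t$. None of $Q$, $g^l$ and $\tilde g^k$ depends on $i(l)$. Averaging over $i(l)$ therefore gives $\EE\dotp{Q\zeta^l,\tilde g^k}=0$, and so
\begin{equation}\label{eq:twoterms}
\EE\dotp{Q\zeta^l,g^k}=\EE\dotp{Q\Delta^l,h^k}-\frac\eta m\EE\dotp{Qg^l,h^k}.
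\end{equation}

For $t>l$ we have $x^t-\tilde x^t=-\Delta^l-\eta\sum_{l<t'<t}U_{i(t')}h^{t'}$. To bound the indirect part of this difference, define $v^t\in\RR^m$ by
\[
v^t_i=\eta\sum_{l<t'<t,\ i(t')=i}\n{h^{t'}_i}.
\]
Each $v^t_i$ is nondecreasing in $t$. The term $\Delta^l$ enters read $t$ only if $j(t,i(l))<t-l$. Since $S$ is $2$-Lipschitz, it follows that
\begin{equation}\label{eq:hbound}
\n{h^t}\le2\n{(I-Q^t_{t-l})\Delta^l}+2\n{v^t}.
\end{equation}
Averaging over $i(t)$ and using \eqref{eq:hbound} with $\eta\le3$, we get
\[
\EE\n{v^{t+1}}^2\le\EE\n{v^t}^2+\frac1m\EE\big[2\eta\n{v^t}\n{h^t}+\eta^2\n{h^t}^2\big]
\le\EE\n{v^t}^2+\frac{90}m\big(\EE\n{\Delta^l}^2+\EE\n{v^t}^2\big).
\]
Since $v^{l+1}=0$ and $s\le m$, this yields
\[
\EE\n{v^k}^2\le\big((1+90/m)^{s-1}-1\big)\EE\n{\Delta^l}^2\lesssim\frac sm\EE\n{\Delta^l}^2,
\qquad\EE\n{h^k}^2\lesssim\EE\n{\Delta^l}^2 .
\]

The vector $\Delta^l$ lies in a single block. So if $Q\Delta^l\ne0$, then $(I-Q)\Delta^l=0$, and \eqref{eq:hbound} gives $\n{h^k}\le2\n{v^k}$. By Cauchy--Schwarz and \eqref{eq:variance}, the absolute value of \eqref{eq:twoterms} is at most
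\begin{multline*}
2\big(\EE\n{Q\Delta^l}^2\,\EE\n{v^k}^2\big)^{1/2}+\frac\eta m\big(\EE\n{Qg^l}^2\,\EE\n{h^k}^2\big)^{1/2}\\
\lesssim\frac{\eta^2}m\Big(\sqrt{\frac sm}+\frac1{\sqrt m}\Big)\big(\EE\n{Qg^l}^2\,\EE\n{g^l}^2\big)^{1/2}.
\end{multline*}
Since $s\ge1$ and $\eta\le3$, the lemma follows.
\end{proof}

\begin{lem}[Slow variation]\label{lem:slow}
For $1\le s\le m$,
\[
Y_s:=\Big(\frac1m\sum_{k=s}^{K-1}\lambda^k\,\EE\n{g^k-g^{k-s}}^2\Big)^{1/2}\lesssim\big(\min\{1,\sqrt\sigma\}+\sqrt{s/m}\big)\wn g .
\]
\end{lem}

\begin{proof}
By \eqref{eq:lambda}, shifting a sequence by at most $m$ steps at most doubles its weighted norm. Hence $Y_s\le3\wn g$, and we may assume that $\sigma\le1$. We use the triangle inequality for the drift and orthogonality for the noise. By \eqref{eq:variance} and Lemmas~\ref{lem:weights} and~\ref{lem:moments}(i),
\[
\wn d\le\frac\eta m\sum_t\lambda^{t/2}A_t\le\eta\sigma\wn g,\qquad
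\wn n^2\le\frac{\eta^2}m\sum_t\lambda^tA_t^2\le16\eta^2\sigma\wn g^2 .
\]
Thus $\wn e\lesssim\sqrt\sigma\,\wn g$. In the same way, the sequence $x^{k-s}-x^k=\sum_{t=1}^s\big(\frac\eta mg^{k-t}+\zeta^{k-t}\big)$, taken over $s\le k<K$, has weighted norm at most $2\eta(s/m+\sqrt{s/m})\wn g$. It remains to note that
\[
\n{g^k-g^{k-s}}\le2\big(\n{e^k}+\n{x^k-x^{k-s}}+\n{e^{k-s}}\big).\qedhere
\]
\end{proof}

\begin{prop}[Cross term formula]\label{prop:cross}
There is an absolute constant $C_0$ such that, for $0<\eta\le3$ and $\alpha\omega\le1$,
\[
\big|\wdot{e,g}-\eta\wdot{Wg,g}\big|\le C_0\,\eta\,\omega\,\wn g^2 .
\]
\end{prop}

\begin{proof}
Lemma~\ref{lem:weights} with $c_s=\lambda^{s/2}\min\{1,\sqrt{s/m}\}$ gives
\begin{equation}\label{eq:sumA}
\frac1m\sum_{s\le m}\sqrt{\frac sm}\,A_s+\frac1m\sum_{s>m}\lambda^{s/2}A_s\le\omega\wn g .
\end{equation}
With $c_s=\lambda^s\mathbf 1_{s>m}$ and Lemma~\ref{lem:moments}(i), it gives
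\begin{equation}\label{eq:sumA2}
\frac1m\sum_{s>m}\lambda^sA_s^2\le\frac{\wn g^2}m\sum_{s>m}\gamma_s^2\le\min\{16\omega,6\omega^2\}\wn g^2 .
\end{equation}

\emph{The noise.} By Lemma~\ref{lem:delete}, \eqref{eq:lambda} and Cauchy--Schwarz in $l$, the lags $s\le m$ contribute to $\wdot{n,g}$ an amount whose absolute value is
\[
\lesssim\frac\eta m\sum_{s\le m}\sqrt{\frac sm}\,A_s\wn g\le\eta\omega\wn g^2 .
\]
By orthogonality, \eqref{eq:variance} and \eqref{eq:sumA2}, the part of $n$ with lags $s>m$ has weighted norm at most $\sqrt6\,\eta\omega\wn g$. Hence $|\wdot{n,g}|\lesssim\eta\omega\wn g^2$.

\emph{The drift.} By \eqref{eq:condQ},
\[
\wdot{d,g}-\eta\wdot{Wg,g}=\frac\eta m\sum_{s\ge1}F_s,\qquad
F_s=\frac1m\sum_{l=0}^{K-1-s}\lambda^{l+s}\,\EE\dotp{Q^{l+s}_sg^l,g^{l+s}-g^l}.
\]
For $s\le m$ we have $|F_s|\le2A_sY_s$. Lemma~\ref{lem:weights} gives $\frac1m\sum_sA_s\le\sigma\wn g$. So by Lemma~\ref{lem:slow}, \eqref{eq:sumA} and Lemma~\ref{lem:moments},
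\[
\frac1m\sum_{s\le m}|F_s|\lesssim\big(\sigma\min\{1,\sqrt\sigma\}+\omega\big)\wn g^2\le5\omega\wn g^2 .
\]
For $s>m$ we have $|F_s|\le\lambda^{s/2}A_s\wn g+\lambda^sA_s^2$. By \eqref{eq:sumA} and \eqref{eq:sumA2}, $\frac1m\sum_{s>m}|F_s|\le17\omega\wn g^2$. Since $e=d+n$, the proof is complete.
\end{proof}

\subsection{The energy inequality}
We now combine these formulas. The free parameter $w$ will be chosen close to $\delta$.

\begin{lem}\label{lem:master}
Let $0<\eta\le3$ and $\alpha\omega\le1$. Let $w\in\RR$ and $V^l=wI-W^l$. Then for some $\theta$ with $|\theta|\le C_0\omega$,
\begin{equation}\label{eq:master}
\begin{aligned}
(1-\eta aw)Z\le{}&\eta\alpha\Big(\frac1\eta-\Pi-aw\Big)\wn x^2-\eta^2\Big(\frac1\eta-1-2w-2\theta\Big)\wn g^2\\
&+\eta^2\wdot{Vg,\,2ax-(2+\eta a)g}.
\end{aligned}
\end{equation}
Equality holds if $T=\pm rI$.
\end{lem}

\begin{proof}
Expanding $\n{\hx^k-g^k}^2=\n{T\hx^k}^2\le r^2\n{\hx^k}^2$ gives $2\dotp{\hx^k,g^k}\ge\n{g^k}^2+a\n{\hx^k}^2$, with equality if $T=\pm rI$. Substituting $x=\hx-e$ in the second term of \eqref{eq:energy}, we get
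\[
Z\le\alpha\wn x^2-\eta a\wn\hx^2-\eta(1-\eta)\wn g^2+2\eta\wdot{e,g}.
\]
Lemma~\ref{lem:identities} and Proposition~\ref{prop:cross} give
\begin{align*}
\wn\hx^2&=\wn x^2+w\big(\alpha\wn x^2-Z\big)-\eta\wdot{Vg,2x-\eta g},\\
\wdot{e,g}&=\eta(w+\theta)\wn g^2-\eta\wdot{Vg,g}.
\end{align*}
Insert these two equalities and use $a=\alpha\Pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $C\ge32+2C_0$ and $w=\delta+16\omega$. Condition \eqref{eq:Picond} implies $\alpha\omega\le\omega/\Pi\le1/32$. It also implies
\[
\frac1\eta\ge1+2\delta+C\omega\ge1+2w+2C_0\omega .
\]
Hence $\eta\le1$, $\eta aw\le1/2$, and the $\wn g^2$ term in \eqref{eq:master} is nonpositive. Also $\eta\le1/\Pi$, so $\eta a\le\alpha$.

By \eqref{eq:Wbounds}, the entries of $V^l$ lie in $[0,w-\delta_-+\chi_l]$. In each block, $2a\dotp{g_i^l,x_i^l}-2\n{g_i^l}^2\le\frac{a^2}2\n{x_i^l}^2$. Let $\Theta_K=\max_{0\le k\le K}\lambda^ku_k$. The last term of \eqref{eq:master} is then at most
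\[
\frac{\eta^2a^2}2\Big((w-\delta_-)\wn x^2+\frac{\Theta_K}m\sum_{l<K}\chi_l\Big)
\le\eta\alpha\,\frac a2(w-\delta_-)\wn x^2+\alpha\omega\Theta_K .
\]
Here we used $\frac1m\sum_{l<K}\chi_l\le m^{-2}\sum_ssP_s\le2\omega/\alpha$, from Lemma~\ref{lem:moments}(ii). By the choice of $\eta$, the total coefficient of $\eta\alpha\wn x^2$ is
\[
\frac a2(\delta+\delta_-)-aw+\frac a2(w-\delta_-)=\frac a2(\delta-w)\le0 .
\]
Therefore $Z\le2\alpha\omega\Theta_K$. Since $\lambda\le2$, this gives $\lambda^Ku_K\le u_0+4\alpha\omega\Theta_K$.

This holds for every $K$, and $\Theta_K$ is nondecreasing. Hence $\Theta_K\le u_0+4\alpha\omega\Theta_K$, and so $\Theta_K\le(1+8\alpha\omega)u_0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We now show that no constant step size avoids the first-order penalty.

\begin{thm}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{asmp:blocks} and~\ref{asmp:general} hold. Suppose that some block $i_0$ satisfies $\sum_s\pi_s(l,i_0)=\mu$ almost surely for all $l$. Then
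\[
\Pi^*\ge1+(1+r^2)\frac\mu m-C\omega(a).
\]
\end{thm}

For IID delays, a block with the largest mean delay can serve as $i_0$. So this theorem completes Theorem~\ref{thm:main}, with $C$ the larger of the two constants.

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $\bar\omega=\omega(a)$, which we may assume finite, and let $\bar w=\delta+16\bar\omega$. By Lemma~\ref{lem:moments}, $\delta\lesssim\max\{\bar\omega,\bar\omega^{2/3}\}$. If $\bar\omega$ exceeds a given positive absolute constant, then $\delta\lesssim\bar\omega$, and the claim follows from $\Pi^*\ge1$ for large $C$. So we may assume that
\[
\bar w\le1/16,\qquad\bar w^2\lesssim\bar\omega .
\]
We may also assume that $\Pi^*<1+2\delta$. Take any $\Pi\in(\Pi^*,1+2\delta)$, and let $\alpha=a/\Pi$ and $\omega=\omega(\alpha)\le\bar\omega$. Since $\Pi>\Pi^*$, there is a step size $\eta$ for which $\lambda^ku_k\to0$ geometrically, for all $T$ and $x^0$. We take $T=\pm rI$ and a nonzero $x^0$ in block $i_0$. The whole run then stays in that block.

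\emph{Step 1: the step size is bounded.} As $K\to\infty$, $\wn x$ stays bounded and $Z\to-u_0/\lambda<0$. By \eqref{eq:energy}, $\eta^2\wn g^2\le Z+2\eta\wn g\,\wn x$. So $\wn g$ stays bounded too. By dominated convergence we may pass to $K=\infty$ in all the weighted sums, and we do so from now on. Then $\eta\wn g\le2\wn x$. By \eqref{eq:hatnorm} and \eqref{eq:Wbounds},
\begin{equation}\label{eq:ratio}
(1-8\bar w)\wn x^2\le\wn\hx^2\le(1+8\bar w)\wn x^2 .
\end{equation}
For $T=-rI$ we have $\wn g\ge\wn\hx\ge\wn x/\sqrt2$. Hence $\eta\le2\sqrt2<3$.

\emph{Step 2: the energy equality.} Apply the equality case of Lemma~\ref{lem:master} with $w=\delta$, use $\theta\ge-C_0\omega$, and let $K\to\infty$. The left side has a negative limit, since $\eta a\delta<1$. By the hypothesis on $i_0$ and \eqref{eq:Wbounds}, the limiting entry of $V^l$ in block $i_0$ lies in $[-16\omega,0]$. So the last term of \eqref{eq:master} is at least
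\[
-16\omega\eta^2\big(2a\wn g\,\wn x+5\wn g^2\big)\ge-16\omega\eta^2\big(a^2\wn x^2+6\wn g^2\big).
\]
Set
\[
L=1+2\delta-(2C_0+96)\omega,\qquad y=\frac1\eta-L,\qquad q=\frac{\wn g^2}{a\wn x^2}.
\]
Dividing by $\eta\alpha\wn x^2$, and using $\eta(y+L)=1$, we obtain
\begin{equation}\label{eq:lowerkey}
\Pi+a\delta+16\omega\eta a\Pi\ \ge\ L+y-\eta y\Pi q\ =\ L+\eta y\,(y+L-\Pi q).
\end{equation}

\emph{Step 3: choosing the sign.} The number $y$ does not depend on $T$. If $y\ge0$, take $T=rI$. Then \eqref{eq:ratio} gives $q\le\frac{1-r}{1+r}(1+8\bar w)\le1+8\bar w$. If $y<0$, take $T=-rI$. Then $q\ge\frac{1+r}{1-r}(1-8\bar w)\ge1-8\bar w$.

Both $L$ and $\Pi$ are $1+\cO(\bar w)$. So in either case $y(L-\Pi q)\ge-C_1\bar w|y|$, with $C_1$ absolute. The last term of \eqref{eq:lowerkey} is therefore at least
\[
\eta\big(y^2-C_1\bar w|y|\big)\ge-\tfrac34C_1^2\bar w^2 .
\]
Since $\bar w^2\lesssim\bar\omega$, we conclude that $\Pi\ge1+(2-a)\delta-C\bar\omega$. Finally, note that $2-a=1+r^2$, and let $\Pi\downarrow\Pi^*$.
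\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}
\begin{proof}[Proof of sufficiency]
Assume \eqref{eq:iff}. Fix $\Pi>1$ and numbers $\alpha=a/\Pi<\beta'<\beta<a$. Let $\eps_m=\max_i\EE e^{\beta j(k,i)/m}-1$, which tends to $0$. Then $\delta\le\eps_m/\beta$, and Markov's inequality gives $P_s\le\eps_m/(e^{\beta s/m}-1)$.

For large $m$ we have $\lambda\le e^{\beta'/m}$. There is also a constant $C_\beta$ such that $\min\{1,\sqrt t\}(e^{\beta t}-1)^{-1/2}\le C_\beta e^{-\beta t/2}$ for all $t>0$. Hence
\[
\omega(\alpha)\le\frac{C_\beta\sqrt{\eps_m}}m\sum_{s\ge1}e^{-(\beta-\beta')s/(2m)}\le\frac{2C_\beta\sqrt{\eps_m}}{\beta-\beta'}\to0 .
\]
So \eqref{eq:Picond} holds for large $m$, and Theorem~\ref{thm:upper} gives $\Pi^*\le\Pi$. Since $\Pi>1$ was arbitrary, $\Pi^*\to1$.
\end{proof}

For necessity we cannot use Theorem~\ref{thm:lower}, because $\omega$ is not known to be small. We argue directly with a scalar recursion.

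\begin{proof}[Proof of necessity]
Assume that $\Pi^*\to1$, and fix $0<\beta<a$. For large $m$, let $\alpha=a/(\Pi^*+1/m)$, so that $\alpha\to a$. Choose $\eta$ such that $\sum_k\lambda^ku_k<\infty$ for all $T$ and $x^0$. Choose a block $i$ that maximizes $\EE e^{\beta j(k,i)/m}$. Let $J$ have the law of $j(k,i)$, and let $N=(\EE\lambda^J)^{1/2}$. Since $\lambda\ge e^{\beta/m}$ for large $m$, it suffices to prove that $N\to1$.

\emph{Step 1: removing the initial history.} Take $T=\pm rI$, and let $x^0$ be a unit vector in block $i$. The iterates are multiples of $x^0$, with coefficients that satisfy
\begin{equation}\label{eq:scalar}
X^{k+1}=X^k-zB_k\hat X^k,\qquad\hat X^k=X^{k-J_k},\qquad z=\eta(1\mp r).
\end{equation}
Here the $B_k$ are Bernoulli with mean $1/m$, the $J_k$ have the law of $J$, and all are independent.

Consider the two runs with $B_0=0$ and $B_0=1$ that share all other randomness. Both values of $B_0$ have positive probability, so $\sum_k\lambda^k\EE(X^k)^2$ is finite for both runs. Their difference vanishes for $k\le0$, equals $z$ at $k=1$, and satisfies \eqref{eq:scalar} afterwards. Divide it by $z$ and shift time by one. This shows that the solution of \eqref{eq:scalar} with
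\[
X^0=1,\qquad X^k=0\ \text{ for }k<0
\]
also has $\sum_k\lambda^k\EE(X^k)^2<\infty$. From now on, $X$ denotes this solution.

\emph{Step 2: a lag at which $X$ nearly repeats.} The identity \eqref{eq:energy} holds for $X$, with $z\hat X$ in place of $\eta g$. As in Step 1 of the proof of Theorem~\ref{thm:lower}, it shows that $\wn{\hat X}$ is finite for $K=\infty$, and that
\begin{equation}\label{eq:scalarenergy}
\alpha\wn X^2-2z\wdot{X,\hat X}+z^2\wn{\hat X}^2<0 .
\end{equation}
We keep $K=\infty$. Let $X_{(s)}$ be the shifted sequence $(X^{k-s})_{k\ge0}$. Then $\wn{X_{(s)}}=\lambda^{s/2}\wn X$. Define
\[
\varphi(s)=\wn{X-X_{(s)}/N}\,\big/\,\wn X .
\]
Since $J_k$ is independent of $X^0,\dots,X^k$, we have $\wn{\hat X}=N\wn X$. In particular, $N$ is finite. For the same reason,
\[
\EE\varphi(J)^2=\frac{\wn{X-\hat X/N}^2}{\wn X^2}=2-\frac{2\wdot{X,\hat X}}{N\wn X^2}.
\]
So \eqref{eq:scalarenergy} becomes
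\begin{equation}\label{eq:disc}
(1-zN)^2+zN\,\EE\varphi(J)^2<1-\alpha=r^2+o(1).
\end{equation}
This holds for both values of $z$, with the same $N$. The value $z=\eta(1-r)$ gives $\eta N\ge1-o(1)$, and the value $z=\eta(1+r)$ gives $\eta N\le1+o(1)$.

Now fix $z=\eta(1+r)$. Then $zN\to1+r$, and \eqref{eq:disc} forces $\EE\varphi(J)^2\to0$. Hence there are deterministic lags $s=s_m\ge0$ with $\varphi(s)\to0$.

\emph{Step 3: this lag is $o(m)$.} Otherwise there is $h\in(0,1/16]$ such that $s\ge b:=\lfloor hm\rfloor\ge1$ along a subsequence. Let $f=z\hat X$ and $k'=\max\{k-b,0\}$. Then $X^k=X^{k'}-M^k-D^k$, where
\[
M^k=\sum_{l=k'}^{k-1}\Big(B_l-\frac1m\Big)f^l,\qquad D^k=\frac1m\sum_{l=k'}^{k-1}f^l .
\]
Orthogonality and \eqref{eq:lambda} give
\[
\wn M^2=\frac1m\Big(1-\frac1m\Big)\sum_{t=1}^b\lambda^t\,\wn f^2\ge\frac b{2m}\wn f^2,\qquad\wn D\le\frac{2b}m\wn f .
\]
The variable $M^k$ is orthogonal in $L^2$ to both $X^{k'}$ and $X^{k-s}$. Pairing $X-X_{(s)}/N$ with $-M$ therefore gives $\varphi(s)\wn X\ge\wn M-\wn D$. Since $\wn f=zN\wn X$, we get
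\[
\varphi(s)\ge zN\Big(\sqrt{\frac b{2m}}-\frac{2b}m\Big)\to(1+r)\big(\sqrt{h/2}-2h\big)>0 .
\]
This contradicts $\varphi(s)\to0$.

Thus $s/m\to0$, and $\lambda^{s/2}\to1$. The triangle inequality gives $|1-\lambda^{s/2}/N|\le\varphi(s)\to0$. Hence $N\to1$.
\end{proof}

\appendix
\section{Auxiliary Results}\label{sec:aux}

\subsection{Exponential tails and bounded delays}\label{ssec:exp}
\begin{lem}\label{lem:exp}
Let Assumptions~\ref{asmp:blocks} and~\ref{asmp:general} hold with $P_s\le Be^{-s/\tau}$, where $B,\tau\ge1$. Let $\psi=\min\{\tau/m,(\tau/m)^{3/2}\}$. Then
\[
\Pi^*\le1+(1+r^2)\delta+\tfrac a2(\delta-\delta_-)+C_B\psi,
\]
where $C_B$ depends only on $B$. If a block $i_0$ as in Theorem~\ref{thm:lower} exists, then also $\Pi^*\ge1+(1+r^2)\delta-C_B\psi$.
\end{lem}

\begin{proof}
If $\alpha\le m/(4\tau)$, then \eqref{eq:lambda} gives $\lambda^{s/2}\le e^{s/(4\tau)}$. Therefore
\begin{equation}\label{eq:omegaexp}
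\omega(\alpha)\le\frac{\sqrt B}m\sum_{s\ge1}e^{-s/(4\tau)}\min\big\{1,\sqrt{s/m}\big\}\lesssim\sqrt B\,\psi .
\end{equation}
If $\tau\le m/4$, this applies to $\alpha=a$, and both claims follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

If $\tau>m/4$, then $\psi\ge\tau/(2m)$. Let $\Pi$ be the claimed upper bound. For $C_B\ge8$ we have $a/\Pi\le m/(4\tau)$, so \eqref{eq:omegaexp} applies, and \eqref{eq:Picond} holds once $C_B$ is large enough. The lower bound follows from $\Pi^*\ge1$, because $\delta\le B\tau/m\le2B\psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
We may assume that $\tau$ is a positive integer. Assumption~\ref{asmp:general} holds with $\mu=\tau$, $\mu_-=0$ and $P_s=\mathbf 1_{s\le\tau}\le e\cdot e^{-s/\tau}$. Apply Lemma~\ref{lem:exp}, and note that $1+r^2+a/2\le2$.
\end{proof}

\subsection{The parameter server}
\begin{proof}[Proof of Corollary~\ref{cor:server}]
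When step $l$ is applied, each of the other $p-1$ nodes has exactly one job in progress. These jobs miss step $l$ in every block, and all jobs that start afterwards see it. Hence $\sum_s\pi_s(l,i)=p-1$ for all $l$ and $i$, and we take $\mu=\mu_-=p-1$. Moreover, $\sum_{t\ge s}\pi_t(l,i)$ is the conditional expectation of the number of these jobs that are applied at step $l+s$ or later. It remains to bound this quantity.

Rescale time so that $c+2\nu=1$. The duration $\xi$ of a job then satisfies
\[
\EE e^{\xi}=\frac{e^c}{(1-\nu)^2}\le4e,\qquad\EE e^{-\xi}=\frac{e^{-c}}{(1+\nu)^2}\le\frac1{1+c+2\nu}=\frac12 .
\]
Condition on the entire timing history up to the moment when step $l$ is applied. This history determines $\cD^l$. Fix one of the $p-1$ jobs, and let $Y$ be its remaining time. The exponential stages are memoryless, so $\EE e^Y\le4e$.

Consider any other node $u$. Let $\xi_1,\xi_2,\dots$ be the durations of the jobs that follow its current job, and let $n_u$ be the largest $n\ge0$ with $\xi_1+\dots+\xi_n\le Y$. Node $u$ delivers at most $1+n_u$ updates before the fixed job ends. By independence and Markov's inequality,
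\[
\PP[n_u\ge n]\le\EE e^Y\,(\EE e^{-\xi})^n\le4e\,2^{-n},\qquad\text{so}\qquad\EE(3/2)^{1+n_u}\lesssim1 .
\]
Let $G$ be the sum of $1+n_u$ over the $p-1$ other nodes. By convexity, $\EE(3/2)^{G/(p-1)}\lesssim1$. The fixed job is applied at step $l+s$ or later only if $G\ge s-1$. Since $\ln(3/2)>1/3$, this has probability at most $B_0e^{-s/(3p)}$, for an absolute constant $B_0\ge1$. Summing over the jobs gives
\[
\sum_{t\ge s}\pi_t(l,i)\le p\min\{1,B_0e^{-s/(3p)}\}.
\]

Set $P_s=\min\{1,2B_0e^{-s/(3p)}\}$. The right side above is at most $pP_{s+p}\le\sum_{t\ge s}P_t$. So Assumption~\ref{asmp:general} holds, and any block can serve as $i_0$. Lemma~\ref{lem:exp} with $\tau=3p$ completes the proof.
\end{proof}

\subsection{Heavy tails}
\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
Let $K=\lceil(2m/a)\ln(1/\eps)\rceil$, and replace each delay $j(k,i)$ by $\min\{j(k,i),K\}$. This does not change $x^0,\dots,x^K$, because $x^k=x^0$ for $k\le0$. The truncated delay vectors are IID, and they have $P_s=0$ for $s>K$.

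Both $K/m$ and $\rho^{-K}$ are bounded as $m\to\infty$. So for each $h>0$, the truncated delays satisfy
\[
\frac\mu m+\omega(a)\le C_{r,\eps}\big(h+P_{\lceil hm\rceil}^{1/2}\big),
\]
where $C_{r,\eps}$ depends only on $r$ and $\eps$. Hence $\mu/m\to0$ and $\omega(a)\to0$. Theorem~\ref{thm:main} now gives step sizes $\eta\to1$ such that
\[
\EE\n{x^k-x^*}^2\le(1+o(1))\,e^{-(1-o(1))ak/m}\,\n{x^0-x^*}^2\qquad\text{for }k\le K .
\]
The factor on the right is at most $\eps$ for some $k=(1+o(1))(m/a)\ln(1/\eps)$, and this $k$ is at most $K$ for large $m$.
\end{proof}

\end{document}
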